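# Small Nets Need Large Samples: Scanning Disks over a Uniform Baseline

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spatial scan statistics locate the region where a measured quantity departs most from a baseline population. The sample-then-scan algorithms of Matheny, Singh, Zhang, Wang, and Phillips use two random samples: a small *net*, whose points define the disks to scan, and a larger sample, which scores them. For additive error $\varepsilon$ on disks of baseline mass at least $\rho\ge\varepsilon$, their net has $O(\frac1{\varepsilon\rho}\log\frac1\varepsilon)$ points. One could hope to select a smaller net from the larger sample.

We find the sample size at which this becomes possible, up to a factor $\varepsilon^{-o(1)}$. We take the baseline to be uniform on a square, target disks inside the square with $\varepsilon\le\rho\le1/36$, and ask that one net serve every measured distribution. A sample of $C/(\varepsilon^2\rho)$ points likely contains such a net of size $O(\frac1{\varepsilon\rho})$. But for any fixed $\alpha\in(0,1)$, with high probability every such net in a sample of $\varepsilon^{-2+\alpha}/\rho$ points has size $\Omega(\frac1{\varepsilon\rho}\log\frac1\varepsilon)$. This holds even if every disk with a single net point on its boundary is scored exactly.

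The lower bound comes from a theorem about the sphere. Among $h^{-2+\alpha}$ random zones of measure $h$, no subfamily of size $o(\frac1h\log\frac1h)$ covers appreciably better than a random one.

## 1. INTRODUCTION

Kulldorff's spatial scan statistic [11] is a standard tool for detecting disease outbreaks and other spatial anomalies. It scores every region in a family, most often disks, and reports the best. Matheny *et al.* [14] made the cost of this scan independent of the data size. They draw a net $N$ of size $n$ and a sample $S$ of size $s$, and use $S$ to score the disks through points of $N$. For error $\varepsilon$, minimum region mass $\rho>\varepsilon$, and constant failure probability, they set
$$n=O\Big(\frac1{\varepsilon\rho}\log\frac1{\varepsilon\rho}\Big),\qquad s=O\Big(\frac1{(\varepsilon\rho)^2}\Big).$$

A net spans about $n^3$ disks, so its size matters. A net built from the baseline alone can also be reused for every measured data set and every permutation test, which would justify choosing it carefully. For rectangles, Matheny and Phillips [13] removed the logarithm by using a grid of quantiles. For disks they removed it when a single range must be approximated with constant probability. We ask whether careful selection from a sample removes it for all disks at once.

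**Lower Bounds for Nets.** The logarithm comes from the $\varepsilon$-net theorem [9], which [14] applies to symmetric differences of ranges. Alon [1] showed that $\varepsilon$-nets for lines in the plane can need more than $O(1/\varepsilon)$ points. Balogh and Solymosi [5] and Balogh and Samotij [4] improved this using hypergraph containers [3, 18]. Recently Hoshen and Samotij [10] proved the optimal bound $\Omega(\frac1\varepsilon\log\frac1\varepsilon)$, for lines and for a class of linear hypergraphs. Two large disks can differ in exactly the data points on a line, so in the worst case the $\varepsilon$-nets used in [14] cannot be smaller.

These planar examples have many exactly collinear points, and they do not decide the question for evenly spread data. Pach and Tardos [17] did treat uniformly random points. They showed that an $\varepsilon$-net for axis-parallel rectangles must keep half of a random set of size $\Theta(\frac1\varepsilon\log\log\frac1\varepsilon)$.

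**Selection from a Large Sample.** Our question differs in two ways. First, for a uniform baseline small nets do exist, and the issue is whether a sample contains one. Second, the sample may be polynomially larger than the net, so a selection rule has up to $\varepsilon^{-1+\alpha}$ candidates for each point it keeps. We know of no earlier superlinear lower bound for uniform planar samples in this regime. Alon [2] has raised an analogous question for random subsets of finite projective planes, which we do not address.

### 1.1 Our Approach and Results

Let the baseline be uniform on the unit square, let $\varepsilon\le\rho\le1/36$, and fix $\alpha\in(0,1)$. Consider nets $N\subset S$ that give error $\varepsilon$ for every measured distribution, against all disks of area at least $\rho$ inside the square. Scanned disks must have a net point on their boundary.

| Sample size | Net size | Probability over $S$ | |
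|---|---|---|---|
| $s\le\varepsilon^{-2+\alpha}/\rho$ | every net has $\Omega(\frac1{\varepsilon\rho}\log\frac1\varepsilon)$ points | $1-o(1)$ | Theorem 4.2 |
| $s\ge C\varepsilon^{-2}/\rho$ | some net has $O(\frac1{\varepsilon\rho})$ points | at least $0.9$ | Theorem 3.1 |

In the first regime, the random net of [14] is therefore optimal up to a factor depending on $\alpha$. Theorem 4.2 also bounds the probability of missing one planted anomaly, and it allows random measured points to be added to the net. These are bounds on net size, not on the running time of arbitrary algorithms.

The main step is Theorem 4.1. A random family of $n$ zones of measure $h$ leaves an expected $(1-h)^n$ fraction of the sphere uncovered; such random coverings are studied in [6, 7]. We show that for fixed $\gamma>0$, with high probability *every* choice of $n$ zones from $h^{-2+\alpha}$ random ones leaves uncovered at least
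$$e^{-(1+\gamma)hn-\gamma}-h^{\Omega(\alpha^2)}.$$

To prove this we take a minimal subfamily that covers too well. Each of its zones must cover unusually much of what the others miss. What the others miss can be estimated from a small constant fraction of the subfamily, so that fraction predicts where most of the remaining zones lie. A random sample has no subset that predicts itself this well.

Describing a set through a small part of it is the idea behind the container method [3, 18]. The estimator is of the kind used for lossy population recovery [15] and unseen species [16].

## 2. PRELIMINARIES

### 2.1 Scan Statistics and Nets

Let $\Omega=[0,1]^2$. The baseline $b(A)$ is the area of $A\cap\Omega$, and the measured distribution $m$ is any probability measure on $\Omega$. Disks are closed. The score of a region $A$ is
$$\phi(A)=m(A)\ln\frac{m(A)}{b(A)}+(1-m(A))\ln\frac{1-m(A)}{1-b(A)}.$$
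Let $\Phi$ be the supremum of $\phi(D)$ over disks $D\subset\Omega$ with $b(D)\ge\rho$.

A disk is *anchored* at $N$ if its boundary contains a point of $N$. All disks scanned by the algorithms alldisks and moredisks of [14] are anchored. Let $\Phi_N$ be the supremum of $\phi$ over all anchored disks. We call $N$ *sufficient* if $\Phi_N\ge\Phi-\varepsilon$ for every $m$.

### 2.2 Zones on the Sphere

Let $\sigma$ be the uniform probability measure on the unit sphere in $\mathbb R^3$, and let $\|\cdot\|$ be the $L^2(\sigma)$ norm. The *zone* of $x$ is $Z(x)=\{y:|x\cdot y|\le h\}$. It has measure $h$. For a finite set $N$ and a function $v$, write
$$U(N)=\{y: y\notin Z(x)\text{ for all }x\in N\},\qquad Tv(x)=\frac1h\int_{Z(x)}v\,d\sigma .$$
The operator $T$ is self-adjoint, preserves inequalities, and fixes constants.

Fix $\alpha,\gamma\in(0,1)$ and let $h\to0$. In statements about zones, implied constants depend only on $\alpha$ and $\gamma$. Set
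$$\beta=h^{\alpha/4},\qquad\lambda=h/\beta,\qquad p=\alpha/100,\qquad\tau=\beta^{p/50}=h^{\alpha^2/20000}.$$

Two points $x,x'$ are *close* if $x'$ is within geodesic distance $\lambda$ of $x$ or $-x$. Partition the sphere into *cells*, the Voronoi regions of a maximal $\lambda$-separated set. Each cell has diameter at most $2\lambda$ and measure $\Theta(\lambda^2)$. Let $\Pi v$ replace $v$ by its average on each cell.

We use three classical facts about the Legendre polynomials $P_j$ [8, 19].

- Averaging over the circle of geodesic radius $\theta$ about a point multiplies spherical harmonics of degree $j$ by $P_j(\cos\theta)$.
- For $j\ge1$, $|P_j(t)|\le\sqrt{2/(\pi j)}\,(1-t^2)^{-1/4}$. This is at most $j^{-1/2}$ when $|t|\le1/2$.
- On $[-1,1]$ we have $|P_j|\le P_j(1)=1$ and $|P_j'|\le j(j+1)/2$. Hence $1-P_j(\cos\theta)\le\min\{2,j^2\theta^2/2\}\le j\theta$.

LEMMA 2.1.

*(a) For every point $x$ and cell $Q$, $\sigma(Z(x)\cap Q)=O(\beta)\,\sigma(Q)$.*

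*(b) If $x,x'$ are not close, then $\sigma(Z(x')\cap Z(x))=O(\beta)\,\sigma(Z(x))$.*

*(c) For every $v\in L^2(\sigma)$, $\|T(v-\Pi v)\|^2=O(\lambda)\,\|v\|^2$.*

PROOF. Describe $y$ by $t=x\cdot y$ and its longitude $\varphi$ around $x$. The measure $\sigma$ is uniform in these coordinates. On $Z(x)\cap Q$ they range over intervals of lengths $2h$ and $O(\lambda)$, which gives (a).

If $x'$ is at distance $\theta$ from $x$ and has longitude zero, then $x'\cdot y=t\cos\theta+\sqrt{1-t^2}\sin\theta\cos\varphi$. So on the intersection of the two zones, $|\cos\varphi|=O(h/\sin\theta)=O(\beta)$. This gives (b).

For (c), let $F=Tv$, and let $F_j,v_j$ be the components of degree $j$. The first two facts give $\|F_j\|^2\le\|v_j\|^2/j$ for $j\ge1$. For a uniformly random pair $y,y'$ at distance $\theta$,
$$\mathbb E\,|F(y)-F(y')|^2=2\sum_{j\ge1}(1-P_j(\cos\theta))\|F_j\|^2\le2\theta\|v\|^2 .$$
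The pairs at distance at most $2\lambda$ have measure $O(\lambda^2)$. Therefore
$$\|F-\Pi F\|^2=\sum_Q\frac1{2\sigma(Q)}\int_Q\int_Q|F(y)-F(y')|^2=O(\lambda)\|v\|^2 .$$
This bounds the norm of $(I-\Pi)T$, and hence of its adjoint $T(I-\Pi)$. $\square$

**Takeaways.** One zone has little influence on a cell, or on a zone whose pole is not close to its own. Also, a function of moderate size whose cell averages are at most 1 can have average well above 1 on only a few zones.

## 3. SELECTING A NET FROM A LARGE SAMPLE

We first show what selection can achieve. Let $w=1/\lceil C_1/(\varepsilon\sqrt\rho)\rceil$ for a sufficiently large absolute constant $C_1$.

LEMMA 3.1. *Let $\varepsilon\le1$. For every $m$ and every disk $D\subset\Omega$ with $b(D)\ge\rho$, there are three circular arcs in $\Omega$, each of horizontal extent at least $\sqrt\rho/6$, with the following property. Any three points, one within distance $2w$ of each arc, lie on the boundary of a disk $A$ with $\phi(A)\ge\phi(D)-\varepsilon$.*

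PROOF. On a circle of radius $r'$, take the arcs at angles $[30^\circ,60^\circ]$, $[120^\circ,150^\circ]$, and $[210^\circ,240^\circ]$. Near these arcs, the circumcenter and circumradius are Lipschitz functions of three points, with a constant independent of scale. So there is an absolute $C_0$ such that, when $w/r'$ is small, $A$ lies between the concentric disks of radii $r'\pm C_0w$.

Let $D$ have radius $r\ge0.56\sqrt\rho$. Use the concentric circle with $r'=r+C_0w$ if $m(D)\ge b(D)$, and with $r'=r-C_0w$ otherwise. For large $C_1$ we have $0.9r\le r'\le1.1r$. The arcs then lie in the bounding square of $D$ and have the required extent.

In the first case $A\supset D$. The function equal to $\phi$ when $m\ge b$, and to zero otherwise, is nondecreasing in $m$. Its derivative in $b$ has magnitude at most $1/b$. So the score drops by at most $\ln(b(A)/b(D))=O(w/r)$.

In the second case $A\subset D$. The function equal to $\phi$ when $m\le b$, and to zero otherwise, is nonincreasing in $m$. Its derivative in $b$ has magnitude at most $1/(1-b)\le5$, since $b\le\pi/4$. So the score drops by $O(w)$. Both losses are at most $\varepsilon$ for large $C_1$. $\square$

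**Random Nets.** The neighborhoods of these arcs have baseline mass $\Omega(\varepsilon\rho)$ and form a family of bounded VC-dimension. So for a given $m$, a random net of size $n$ fails with probability at most $3e^{-\Omega(\varepsilon\rho n)}$. By [9], a random net of size $O(\frac1{\varepsilon\rho}\log\frac1{\varepsilon\rho})$ is likely to be sufficient. This is the size used in [14].

**Selected Nets.** With more samples available, we can keep only points near a few lines and detour around the gaps.

**Algorithm 3.1** SelectNet$(S)$

1. Cut $\Omega$ into square tiles of side $w$. Call a tile *vacant* if it has no point of $S$.
2. Call a tile a *seed* if it meets a vertical line at a multiple of $\sqrt\rho/10$.
3. Mark all seeds. Repeatedly mark every tile that touches a marked vacant tile.
4. Return one point of $S$ from each marked tile that is not vacant.

THEOREM 3.1. *There is an absolute constant $C$ with the following property. Let $\varepsilon$ be sufficiently small, let $\varepsilon\le\rho\le1/36$, and let $S$ consist of $s\ge C/(\varepsilon^2\rho)$ independent uniform points in $\Omega$. With probability at least $0.9$, SelectNet returns a sufficient net of size $O(1/(\varepsilon\rho))$. It is enough to scan the disks through three net points.*

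PROOF. We use the standard path count from percolation. Choose $C$ so that $sw^2\ge3$. Any $j$ given tiles are then all vacant with probability at most $e^{-3j}$.

There are $O(1/(\varepsilon\rho))$ seeds. Each marked tile ends a path of distinct touching tiles that starts at a seed and is vacant except possibly for its last tile. So the expected number of marked tiles per seed is at most $\sum_{j\ge0}(8e^{-3})^j<2$. Markov's inequality gives the size bound with probability $0.95$. By the same count, and since $\rho\ge\varepsilon$, with probability $1-o(1)$ no seed starts a vacant path of $\lceil1/\varepsilon\rceil$ tiles.

An arc from Lemma 3.1 meets a seed, and it extends at least $\sqrt\rho/12\ge C_1w/(12\varepsilon)$ horizontally from there. For large $C_1$, the tiles meeting the arc thus cannot all be vacant. Within these tiles, take a shortest path from the seed to one that is not vacant. Its last tile is marked and supplies a net point within $2w$ of the arc. $\square$

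## 4. WHY SMALLER SAMPLES FAIL

The lower bound takes four steps. First, we show that a family of zones that covers too well contains a *critical* subfamily. Second, we estimate an uncovered region from a subsample. Third, we use this estimate to show that random samples contain no critical sets. Finally, we return to the plane and the scan statistic.

### 4.1 Critical Sets

Let $u_N=\Pi\mathbf 1_{U(N)}$ be the uncovered fraction of each cell, and define
$$\Psi(N)=\int\ln\frac{1+\tau}{u_N+\tau}\,d\sigma .$$
The integrand is nonnegative, and $\Psi(\emptyset)=0$. Call $N$ *critical* if $|N|\ge\gamma\tau/h$ and
$$T\Big(\frac{\mathbf 1_{U(N\setminus\{x\})}}{u_N+\tau}\Big)(x)>1+\gamma\qquad\text{for every }x\in N.\tag{1}$$

LEMMA 4.1. *If a finite set $S$ has no critical subset, then $\Psi(N)\le(1+\gamma)h|N|+\gamma$ for all $N\subset S$.*

PROOF. For any $N$ and $x\in N$, the inequality $\ln(1+t)\le t$ gives
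$$\Psi(N)-\Psi(N\setminus\{x\})\le\int\frac{u_{N\setminus\{x\}}-u_N}{u_N+\tau}\,d\sigma=h\,T\Big(\frac{\mathbf 1_{U(N\setminus\{x\})}}{u_N+\tau}\Big)(x)\le\frac h\tau .\tag{2}$$
The equality holds because $u_N$ is constant on cells.

Suppose the conclusion fails, and take an inclusion-minimal $N$ that violates it. By minimality, the left side of (2) exceeds $(1+\gamma)h$ for every $x\in N$, which gives (1). Applying (2) repeatedly gives $\gamma<\Psi(N)\le h|N|/\tau$. So $N$ is critical. $\square$

### 4.2 Estimating the Uncovered Region

Suppose we keep each zone with probability $p$ and want to know whether $y$ was covered before. The estimator below has small bias, at the price of taking large values of both signs. Estimators of this kind, and the use of a Möbius map to analyze them, appear in Moitra and Saks [15]. We give a direct construction. Let
$$\ell=\Big\lceil\frac1p\ln\frac1{p\tau^3}\Big\rceil,\qquad M=3^{\ell+1}.$$
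Since $3\ln3<4$, for small $h$ we have $M\le\tau^{-4/p}$. Thus
$$M/\tau\le\tau^{-5/p}=\beta^{-1/10}.\tag{3}$$

LEMMA 4.2. *There is a function $\chi:\{0,1,\dots\}\to[-M,M]$, vanishing above $\ell$, such that for every $k\ge0$ and $J\sim\mathrm{Binomial}(k,p)$,*
$$\big|\mathbb E\,\chi(J)-\mathbf 1[k=0]\big|\le\tau^3 .$$

PROOF. Let $q=1-p$, and set
$$z(\xi)=-\frac{(1+q)\xi}{1-q\xi},\qquad\zeta(\xi)=q+pz(\xi)=\frac{q-\xi}{1-q\xi}.$$
Write $[\xi^i]$ for the $i$th Taylor coefficient at zero, and define
$$\chi(j)=\sum_{i=0}^{\ell}q^i\,[\xi^i]\,z(\xi)^j .$$
This vanishes for $j>\ell$ because $z(0)=0$. On $|\xi|=1/3$ we have $|z|\le1$, so Cauchy's estimate gives $|\chi(j)|\le\sum_{i\le\ell}3^i\le M$.

We have $\mathbb E\,z^J=\zeta^k$. So $\mathbb E\,\chi(J)$ is the Taylor polynomial of $\zeta^k$ of degree $\ell$, evaluated at $q$. The full series there equals $\zeta(q)^k=\mathbf 1[k=0]$. Since $|\zeta|=1$ on the unit circle, every coefficient has magnitude at most 1. The error is therefore at most $q^{\ell+1}/p\le\tau^3$. $\square$

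For a finite set $R$, define $F_R(y)=\chi(|R\cap Z(y)|)$. A *$p$-sample* of $N$ keeps each point independently with probability $p$. If $R$ is a $p$-sample of $N$, then Lemma 4.2 gives
$$|\mathbb E\,F_R(y)-\mathbf 1_{U(N)}(y)|\le\tau^3\qquad\text{for all }y.\tag{4}$$

LEMMA 4.3. *Let $R$ be a $p$-sample of $N$. Let $A$ have positive measure, with $\sigma(Z(x)\cap A)=O(\beta)\sigma(A)$ for all $x\in N$. For any fixed measurable $v:A\to[0,1]$, the average of $vF_R$ over $A$ has standard deviation $O(M\beta^{1/4})$.*

PROOF. The variance is at most the average of $|\mathrm{Cov}(F_R(y),F_R(y'))|$ over $y,y'\in A$. Fix $y$, and let $k$ be the number of zones of $N$ that contain it.

Suppose $k\le\beta^{-1/2}$. These zones then cover an $O(\beta^{1/2})$ fraction of $A$. For $y'$ outside them the two values are independent. For $y'$ inside them the covariance has magnitude at most $M^2$.

Suppose $k>\beta^{-1/2}$. Then $\ell\le pk/2$ for small $h$, since $\ell=O(\log\frac1h)$. Chebyshev's inequality gives $\Pr[F_R(y)\ne0]\le4/(pk)=O(\beta^{1/2})$. So the covariance is $O(M^2\beta^{1/2})$ for every $y'$.

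In both cases the average over $y'$ is $O(M^2\beta^{1/2})$. $\square$

### 4.3 Critical Sets Predict Themselves

Let $\omega(t)=1/(\max\{t,0\}+\tau)$. This function is at most $1/\tau$, is $\tau^{-2}$-Lipschitz, and satisfies $t\,\omega(t)\le1$. For a finite set $R$, define
$$g_R=\omega(\Pi F_R)\,F_R,\qquad G(R)=\{x:Tg_R(x)>1+\gamma/2\}.$$
We call $G(R)$ the *prediction* of $R$. It depends only on $R$, and not on the set from which $R$ was drawn.

LEMMA 4.4. *For every $R$, $\sigma(G(R))=O(\lambda\beta^{-1/5})$.*

PROOF. We have $\Pi g_R\le1$, and so $T\Pi g_R\le1$. Thus $T(g_R-\Pi g_R)>\gamma/2$ on $G(R)$. By (3), $\|g_R\|^2\le\beta^{-1/5}$. Now apply Lemma 2.1(c) and Chebyshev's inequality. $\square$

Let $K=\lceil5/\alpha\rceil$. Call a set *sparse* if each of its points is close to at most $K$ of its points, counting itself.

LEMMA 4.5. *For small $h$, every sparse critical set $N$ has a subset $R$ with $|R|\le10p|N|$ such that at least $|N|/2$ points of $N\setminus R$ lie in $G(R)$.*

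PROOF. Let $R$ be a $p$-sample of $N$. Define the nonrandom weight $W=\omega(\mathbb E\,\Pi F_R)$. By (4) and the Lipschitz bound on $\omega$,
$$\Big|W-\frac1{u_N+\tau}\Big|\le\tau .\tag{5}$$

Fix $x\in N$. Let $N_0$ consist of the points of $N$ that are not close to $x$, and let $R_0=R\cap N_0$. With probability at least $1-Kp\ge0.94$ we have $R=R_0$. In that case $x\notin R$, and
$$Tg_R(x)\ \ge\ T(WF_{R_0})(x)-M\cdot T\big(|\omega(\Pi F_R)-W|\big)(x).\tag{6}$$
We bound the two terms on the right without conditioning on $R=R_0$.

For the subtracted term, apply Lemma 4.3 to each cell, as Lemma 2.1(a) permits. The term is nonnegative, and by (3) its expectation is
$$O(M\cdot\tau^{-2}\cdot M\beta^{1/4})=O(\beta^{1/20}).$$

For the first term, apply Lemma 4.3 to $N_0$ with $A=Z(x)$ and $v=\tau W$, as Lemma 2.1(b) permits. Its standard deviation is $O(M\beta^{1/4}/\tau)=o(1)$. Since $U(N_0)\supset U(N\setminus\{x\})$, inequalities (4), (5), and (1) show that its mean is at least
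$$T(W\mathbf 1_{U(N_0)})(x)-\tau^2\ \ge\ T(W\mathbf 1_{U(N\setminus\{x\})})(x)-\tau^2\ >\ 1+\gamma-\tau-\tau^2 .$$

So the right side of (6) exceeds $1+\gamma/2$ with probability $1-o(1)$, uniformly in $N$ and $x$. For small $h$, it follows that $x\in G(R)\setminus R$ with probability at least $4/5$.

By Markov's inequality, the probability that more than half of $N$ lies outside $G(R)\setminus R$ is at most $2/5$. The probability that $|R|>10p|N|$ is at most $1/10$. Some $R$ avoids both events. $\square$

We can now prove the covering theorem.

THEOREM 4.1. *Fix $\alpha,\gamma\in(0,1)$, and let $S$ consist of $s\le h^{-2+\alpha}$ independent uniform points on the sphere. With probability tending to 1 as $h\to0$, every $N\subset S$ satisfies*
$$\sigma(U(N))\ \ge\ e^{-(1+\gamma)h|N|-\gamma}-h^{\alpha^2/20000}.$$
*More generally, on the same event, every nonempty union of cells $B$ satisfies*
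$$\frac{\sigma(U(N)\cap B)}{\sigma(B)}\ \ge\ \exp\Big(-\frac{(1+\gamma)h|N|+\gamma}{\sigma(B)}\Big)-\tau .\tag{7}$$

PROOF. The points close to a given point have measure at most $\lambda^2$, and $s\lambda^2\le h^{\alpha/2}$. So $S$ fails to be sparse with probability at most $s(s\lambda^2)^K\le h^{1/2}$.

Fix an integer $n\ge\gamma\tau/h$ and a set of at most $10pn$ sample indices. Expose the points $R$ with these indices. The other points remain independent and uniform. Since $s\lambda\le\beta^3/h$, Lemma 4.4 gives, for small $h$,
$$\frac{2es\,\sigma(G(R))}{n}=O(\beta^{14/5}/\tau)\le\beta^2 .$$
With $j=\lceil n/2\rceil$, the probability that at least $j$ other points lie in $G(R)$ is therefore at most
$$\binom sj\sigma(G(R))^j\le\Big(\frac{es\,\sigma(G(R))}{j}\Big)^j\le\beta^n=h^{\alpha n/4}.$$

There are at most $(s+1)^{10pn}\le h^{-\alpha n/5}$ index sets. By Lemma 4.5, $S$ has a sparse critical subset with probability at most $\sum_{n\ge1}h^{\alpha n/20}=o(1)$. Subsets of sparse sets are sparse, so with probability $1-o(1)$ the conclusion of Lemma 4.1 holds.

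The integrand of $\Psi$ is nonnegative, so the average of $\ln(u_N+\tau)$ over $B$ is at least $-\Psi(N)/\sigma(B)$. Jensen's inequality now gives (7). Taking $B$ to be the whole sphere gives the first claim. $\square$

In particular, any subfamily that covers the sphere has $\Omega(\frac1h\log\frac1h)$ zones. The factor $1+\gamma$ cannot be replaced by a constant below 1, as a random subfamily shows.

### 4.4 Combined Bounds for the Scan Statistic

**The Planted Disk.** Let $\rho\le1/36$ and $h=200\varepsilon$. Cut $\Omega$ into $k=\lfloor1/(6\sqrt\rho)\rfloor^2$ equal square *blocks*, so that $36\rho\le1/k\le144\rho$.

For a given block, choose coordinates in which it is $[-3,3]^2$. Then *lift* the plane to the sphere by inverse stereographic projection, sending the origin to the south pole and the unit circle to the equator. Disks and their complements lift to caps, apart from the north pole. The block lifts to a set $V\supset\{x:x_3\le4/5\}$. In these planar coordinates, $\sigma$ has density $1/(\pi(1+|z|^2)^2)$ at $z$. This is at most $1/\pi$ everywhere and is bounded below on the block.

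Let $Y$ be the set of unit vectors within Euclidean distance $1/10$ of the south pole, and let $H(y)=\{x:x\cdot y\ge0\}$. Choose a block and a point $y\in Y$ uniformly at random. The *planted disk* $D$ is the disk that lifts to $H(y)$.

This hemisphere lies between $\{x_3\le-0.1\}$ and $\{x_3\le0.1\}$. So $D$ lies in the block and has area between $2.5$ and $4$ in block coordinates. Hence
$$2.5\rho\le\frac{2.5}{36k}\le b(D)\le\frac1{9k}.$$
Let $m_D$ put half its mass uniformly on $D$ and half uniformly on $\Omega\setminus D$. This is a two-rate anomaly, as in the experiments of [14].

LEMMA 4.6. *Let $h$ be small. If a disk $A$ has a boundary point whose lift lies outside $Z(y)$, then $b(A\triangle D)$ and $b(A^c\triangle D)$ are both at least $h\,b(D)/12$.*

PROOF. Up to a null set, the lift of $A$ or of $A^c$ is a cap $\Gamma=\{x:x\cdot v\ge t\}$, with $v$ a unit vector. It has a boundary point $x$ with $|x\cdot y|>h$. Let $d=\sigma(\Gamma\triangle H(y))$.

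Comparing the measures of $\Gamma$ and $H(y)$ gives $\sigma(\Gamma\triangle H(v))=|t|/2\le d$. So $\sigma(H(v)\triangle H(y))\le2d$, and the angle between $v$ and $y$ is at most $2\pi d$. Thus
$$h<|x\cdot y|\le|t|+|v-y|\le9d .$$

Next we restrict to $V$. The quantity $\sigma((\Gamma\triangle H(y))\cap V)$ is continuous on the compact set of triples $(v,t,y)$ with $|t|\le1$ and $y\in Y$. Since $V$ contains a neighborhood of $H(y)$, it vanishes only when $(v,t)=(y,0)$. So either it is at least an absolute constant, or $|v-y|\le0.1$ and $|t|\le0.1$. In the latter case $\Gamma\subset\{x_3\le0.3\}\subset V$, and the quantity equals $d$.

For small $h$ it is therefore at least $h/9$. The corresponding part of the block has baseline mass at least $\pi h/(9\cdot36k)\ge h\,b(D)/12$. $\square$

LEMMA 4.7. *Under $m_D$, every disk $A$ as in Lemma 4.6 has $\phi(A)\le\phi(D)-h/192$.*

PROOF. The density $f$ of $m_D$ equals $f_1=1/(2b(D))$ on $D$, and a constant $f_0\le f_1/4$ elsewhere. Let $\bar f$ replace $f$ by its averages on $A\cap\Omega$ and $\Omega\setminus A$. Then $\phi(D)=\int f\ln f\,db$ and $\phi(A)=\int f\ln\bar f\,db$. Applying $\ln t\ge1-1/t$ with $t=\sqrt{f/\bar f}$ gives
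$$\phi(D)-\phi(A)=\int\Big(f\ln\frac f{\bar f}-f+\bar f\Big)db\ \ge\ \int\Big(\sqrt f-\sqrt{\bar f}\Big)^2db .$$

On each part $P\in\{A,A^c\}$ the function $\bar f$ is constant. That part therefore contributes at least
$$\tfrac12\big(\sqrt{f_1}-\sqrt{f_0}\big)^2\min\{b(P\cap D),\,b(P\setminus D)\}.$$
The factor before the minimum is at least $1/(16b(D))$. The two minima add up to one of $b(D)$, $b(D^c)$, $b(A\triangle D)$, or $b(A^c\triangle D)$. Each of these is at least $h\,b(D)/12$. $\square$

Combining these lemmas with Theorem 4.1 gives the main result.

THEOREM 4.2. *There are absolute constants $c_0,C>0$, and for each $\alpha\in(0,1)$ a constant $c_\alpha>0$, with the following property. Let $\rho\le1/36$, and let $S$ consist of $s\le\varepsilon^{-2+\alpha}/\rho$ independent uniform points in $\Omega$. With probability tending to 1 as $\varepsilon\to0$, uniformly in $\rho$ and $s$, the next statement holds for every integer $t\ge0$ and every $N\subset S$ with*
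$$|N|\le\frac{c_\alpha}{\varepsilon\rho}\ln\frac1\varepsilon .$$
*Draw the planted disk $D$, and add $t$ independent points from $m_D$ to $N$. With probability at least*
$$c_0\exp\big(-C(\varepsilon\rho|N|+\varepsilon t)\big),$$
*every disk $A$ anchored at the resulting net has $b(A\triangle D)\ge40\varepsilon\rho$ and, under $m_D$, $\phi(A)\le\Phi-1.04\,\varepsilon$. In particular, no such $N$ is sufficient.*

PROOF. Call a block *typical* if the lifts of its sample points satisfy the conclusion of Theorem 4.1, with parameters $\alpha/2$ and $\gamma=1/2$.

The lift of a uniform point in the block has bounded density with respect to $\sigma$. So the block's sample points can be generated by rejection from a sequence of uniform points on the sphere. The expected number of trials is $O(s/k)=O(\varepsilon^{-2+\alpha})$. By Markov's inequality, it is at most $h^{-2+\alpha/2}$ with probability $1-o(1)$. The conclusion of Theorem 4.1 passes to subsets, so each block is typical with probability $1-o(1)$. By Markov's inequality again, with probability $1-o(1)$ at least three quarters of the blocks are typical. Fix such an $S$.

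Given $N$, at least three quarters of the blocks contain at most $4|N|/k\le576\rho|N|$ net points. So with probability at least $1/2$, the planted block has this property and is typical. Condition on such a block.

Let $B$ be the union of the cells contained in $Y$. For small $h$, $\sigma(B)\ge\sigma(Y)/2$, an absolute constant. By (7), the probability that $Z(y)$ contains no lifted net point of the block is at least
$$\tfrac12\big(c_2e^{-C_2\varepsilon\rho|N|}-\tau\big)$$
for absolute constants $c_2,C_2>0$. Here $\tau$ is a positive power of $h$, with exponent depending only on $\alpha$. Choose $c_\alpha$ so small that, for small $\varepsilon$, $\tau$ is at most half of $c_2\varepsilon^{C_2c_\alpha}$. The probability is then at least $\frac14c_2e^{-C_2\varepsilon\rho|N|}$.

Net points outside the block do not lift into $Z(y)$, since $Z(y)\subset V$. The planar region that lifts to $Z(y)$ has baseline mass $O(h/k)$, and $m_D$ has density $O(k)$. So, given $y$, all $t$ added points avoid it with probability at least $e^{-O(\varepsilon t)}$.

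When no net point lifts into $Z(y)$, Lemmas 4.6 and 4.7 apply to every anchored disk. Finally, $h\,b(D)/12\ge40\varepsilon\rho$, $h/192\ge1.04\,\varepsilon$, and $\phi(D)\le\Phi$. $\square$

For $t=0$, this failure probability matches that of a random net (Section 3), up to the constants in front and in the exponent.

The theorem also applies when the sample is the whole data set. It shows that the coverage guarantee of [14, Lemma 5.1] needs its logarithm even on uniformly random data.

COROLLARY 4.1. *Fix $\alpha\in(0,1)$ and a sufficiently large absolute constant $C$. Let $X$ consist of independent uniform points in $\Omega$, with $\frac C\varepsilon\ln\frac1\varepsilon\le|X|\le\varepsilon^{-2+\alpha}$. With probability $1-o(1)$ the following holds. If $N\subset X$ and some map $\psi$ satisfies*
$$|(D\triangle\psi(D\cap N))\cap X|\le\varepsilon|X|\quad\text{for every disk }D,$$
*then $|N|=\Omega(\frac1\varepsilon\log\frac1\varepsilon)$.*

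PROOF. By the relative approximation theorem [12], with probability $1-o(1)$ every disk or annulus in $\Omega$ of area at least $\varepsilon$ contains at least half its expected number of points.

Apply Theorem 4.2 with $\rho=1/36$, $t=0$, and $5\varepsilon$ in place of $\varepsilon$. If $N$ is below the size bound there, some planted disk $D$ differs from every anchored disk in area more than $5\varepsilon$. Shrink $D$ concentrically until its boundary meets a net point, and call the result $A$. If $D$ has no net point, let $A$ be a disk disjoint from $\Omega$.

In both cases $A\cap N=D\cap N$, while $D\setminus A$ contains more than $2\varepsilon|X|$ points. So $\psi$ errs by more than $\varepsilon|X|$ on one of the two disks. $\square$

## 5. CONCLUSIONS

For disks over a uniform baseline, the two scales of sample-then-scan are linked. Selecting the net from a baseline sample removes the logarithm once the sample has about $1/(\varepsilon^2\rho)$ points. If the sample is smaller by any fixed power of $\varepsilon$, selection gains only a constant factor over a random net.

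We have not determined the behavior between these two regimes. Our constant $c_\alpha$ is of order $\alpha^2$, and we do not claim that this dependence is tight. A natural guess is that the smallest sufficient net has size $\Theta\big(\frac1{\varepsilon\rho}\log(2+\frac1{\varepsilon^2\rho s})\big)$ throughout the transition.
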